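\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}[section]

\title{A Short Proof of the Error Bound for Aggregation in Approximate Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the approximation of a discounted finite-state dynamic programming (DP) problem by aggregation. Li and Bertsekas \cite{LB25} showed that if the optimal cost varies by at most $\epsilon$ over the footprint of each aggregate state, and disaggregation stays within footprints, then the approximation error is at most $\epsilon/(1-\alpha)$, where $\alpha$ is the discount factor. We prove their result in a few lines, with the same hypothesis and the same constant. The proof reads the inequality $\Delta\le\alpha\Delta+\epsilon$ for the maximum error $\Delta$ directly from the Bellman equations. It needs no comparison vectors, no iteration, and no separate treatment of the upper and lower bounds.
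\end{abstract}

\section{The Aggregation Setting}\label{sec:setting}

We work with a Markovian decision problem that has states $1,\ldots,n$, an infinite horizon, and a discount factor $\alpha\in(0,1)$. At state $i$, a control $u$ is chosen from a finite nonempty set $U(i)$. The system then moves to state $j$ with probability $p_{ij}(u)$, at cost $g(i,u,j)$. The optimal cost function $J^*$ satisfies Bellman's equation
\begin{equation}\label{eq:original}
J^*(i)=\min_{u\in U(i)}\sum_{j=1}^n p_{ij}(u)\big(g(i,u,j)+\alpha J^*(j)\big),\qquad i=1,\ldots,n.
\end{equation}

An aggregation scheme, in the sense of \cite[Section~6.5]{Ber12}, consists of a finite set $\mathcal A$ of aggregate states and two families of nonnegative numbers:
\begin{itemize}
\item[(a)] The \emph{disaggregation probabilities} $d_{xi}$, with $\sum_{i=1}^n d_{xi}=1$ for each $x\in\mathcal A$.
\item[(b)] The \emph{aggregation probabilities} $\phi_{jx}$, with $\sum_{x\in\mathcal A}\phi_{jx}=1$ for each $j=1,\ldots,n$.
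\end{itemize}
We call $S_x=\{j\mid\phi_{jx}>0\}$ the \emph{footprint} of $x$. The footprints partition the state space in hard aggregation, where each $\phi_{jx}$ is 0 or 1. In soft and feature-based aggregation they may overlap.

One stage of the \emph{aggregate problem} leads from an aggregate state $x$ to a state $i$ drawn according to $d_{xi}$, then to a state $j$ by a controlled transition of the original system, and finally to an aggregate state $y$ drawn according to $\phi_{jy}$. Only the middle move has a cost. Let $r^*_x$, $\tilde J_0(i)$, and $\tilde J(j)$ be the optimal costs-to-go from $x$, $i$, and $j$ in this cycle. The Bellman equations of the aggregate problem are
\begin{align}
r^*_x&=\sum_{i=1}^n d_{xi}\tilde J_0(i), && x\in\mathcal A,\label{eq:disaggregate}\\
\tilde J_0(i)&=\min_{u\in U(i)}\sum_{j=1}^n p_{ij}(u)\big(g(i,u,j)+\alpha\tilde J(j)\big), && i=1,\ldots,n,\label{eq:control}\\
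\tilde J(j)&=\sum_{x\in\mathcal A}\phi_{jx}r^*_x, && j=1,\ldots,n.\label{eq:aggregate}
\end{align}
The function $\tilde J$, which is also denoted $\tilde J_1$ in \cite{LB25}, serves as the approximation to $J^*$. We wish to bound the error
$$\Delta=\max_{j=1,\ldots,n}|\tilde J(j)-J^*(j)|.$$

Tsitsiklis and Van Roy \cite{TvR96} bounded $\Delta$ for hard aggregation. Li and Bertsekas \cite{LB25} extended the bound to every scheme in which disaggregation stays within footprints:
\begin{equation}\label{eq:condition}
d_{xi}>0\quad\Longrightarrow\quad i\in S_x,\qquad x\in\mathcal A,\ i=1,\ldots,n.
\end{equation}
They also showed by example that this condition cannot be dropped. Two lines of earlier analysis are relevant here:
\begin{itemize}
\item[(a)] \emph{Monotone comparison}: The proof in \cite{LB25}, the only one that we know to have appeared for the general result, follows \cite[Prop.~6.8]{BT96}. It writes $r^*=Hr^*$ for a monotone contraction $H$, constructs vectors $\overline r$ and $\underline r$, and verifies $H\overline r\le\overline r$ and $H\underline r\ge\underline r$. It then iterates $H$ to obtain $\underline r\le r^*\le\overline r$, and converts these inequalities into bounds on $\tilde J$. The same method is used in \cite{Ber18} for hard aggregation and in \cite{LHB25} for belief aggregation.
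\item[(b)] \emph{Nonexpansive approximation}: In fitted value iteration, the Bellman operator is composed with an averaging operator. The error of the resulting fixed point is estimated by bounding it in terms of $\alpha$ times itself; see Gordon \cite{Gor95}, Van Roy \cite{VR06}, and Stachurski \cite{Sta08}.
\end{itemize}

Our aim is a simpler proof of the theorem of \cite{LB25}. The device of bounding the error in terms of itself is the classical one of (b), and we claim no novelty for it. Our observation is that it gives the full theorem after a single averaging step, once we eliminate $r^*$ from Eqs.~\eqref{eq:disaggregate}--\eqref{eq:aggregate}, instead of eliminating $\tilde J_0$ and $\tilde J$ as in (a).

\section{The Error Bound and Its Proof}\label{sec:bound}

The following is Prop.~1 of \cite{LB25}. The only facts from DP that enter our proof are Eqs.~\eqref{eq:original}--\eqref{eq:aggregate}.

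\begin{proposition}[Li and Bertsekas]\label{prop:bound}
Under the condition \eqref{eq:condition},
$$|\tilde J(j)-J^*(j)|\le\frac{\epsilon}{1-\alpha},\qquad j=1,\ldots,n,$$
where
$$\epsilon=\max_{x\in\mathcal A}\ \max_{i,j\in S_x}|J^*(i)-J^*(j)|.$$
\end{proposition}

\begin{proof}
For every $u\in U(i)$, the expressions minimized in Eqs.~\eqref{eq:control} and \eqref{eq:original} differ by $\alpha\sum_j p_{ij}(u)\big(\tilde J(j)-J^*(j)\big)$, which is at most $\alpha\Delta$ in absolute value. Hence their minima satisfy
\begin{equation}\label{eq:onestep}
|\tilde J_0(i)-J^*(i)|\le\alpha\Delta,\qquad i=1,\ldots,n.
\end{equation}
Now fix $j$. By Eqs.~\eqref{eq:disaggregate} and \eqref{eq:aggregate}, $\tilde J(j)$ is the weighted average
\begin{equation}\label{eq:average}
\tilde J(j)=\sum_{x,i}\phi_{jx}d_{xi}\,\tilde J_0(i).
\end{equation}
If the weight $\phi_{jx}d_{xi}$ is positive, then $j\in S_x$, and $i\in S_x$ by \eqref{eq:condition}, so
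$$|\tilde J_0(i)-J^*(j)|\le|\tilde J_0(i)-J^*(i)|+|J^*(i)-J^*(j)|\le\alpha\Delta+\epsilon.$$
The average $\tilde J(j)$ is therefore also within $\alpha\Delta+\epsilon$ of $J^*(j)$. Maximizing over $j$ gives $\Delta\le\alpha\Delta+\epsilon$, that is, $\Delta\le\epsilon/(1-\alpha)$.
\end{proof}

The constant is already known to be best possible for hard aggregation \cite{TvR96}. The next example confirms that the short argument gives nothing away.

\begin{example}[A Case of Equality]
Take two states and a single control, with
$$p_{11}=p_{21}=1,\qquad g(1,1)=0,\qquad g(2,1)=1,$$
so that $J^*(1)=0$ and $J^*(2)=1$. Use one aggregate state $x$, with $\phi_{1x}=\phi_{2x}=1$ and $d_{x2}=1$. The condition \eqref{eq:condition} holds and $\epsilon=1$. Equations \eqref{eq:disaggregate}--\eqref{eq:aggregate} give $r^*_x=1+\alpha r^*_x$, and hence
$$\tilde J(1)=\tilde J(2)=\tilde J_0(2)=\frac{1}{1-\alpha}.$$
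Thus $\Delta=\epsilon/(1-\alpha)$, and for $j=1$, $i=2$, each inequality in the proof is an equality.
\end{example}

We close with a remark that is not needed for the proposition. As Li and Bertsekas point out, their bound can be conservative, because $\epsilon$ sees only which of the probabilities $\phi_{jx}$ are positive. Equations \eqref{eq:onestep} and \eqref{eq:average} do not rely on the condition \eqref{eq:condition}, and they show how the values of the probabilities matter. Let
$$\eta=\max_{j=1,\ldots,n}\Big|\sum_{x,i}\phi_{jx}d_{xi}J^*(i)-J^*(j)\Big|.$$
By these two equations, the expression inside the absolute value differs from $\tilde J(j)-J^*(j)$ by at most $\alpha\Delta$, for each $j$. Hence $|\Delta-\eta|\le\alpha\Delta$, and every aggregation scheme satisfies
$$\frac{\eta}{1+\alpha}\le\Delta\le\frac{\eta}{1-\alpha}.$$
The upper bound is the standard estimate for nonexpansive approximation (cf.\ \cite{VR06}, \cite{Sta08}), written for the present setting. The role of the condition \eqref{eq:condition} is just to ensure that $\eta\le\epsilon$.

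\end{document}
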